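\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sig}{\sigma_{\mathrm c}}
\newcommand{\Reg}{\mathcal R(\widehat\pi_n)}

\title{A short proof of the regret bound for\\ clustered KL-barycenter policy evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weissmann, Freihaut, Vernade, Ramponi and D\"oring bound the number of samples that clustered KL-based policy evaluation (CKL-PE) needs to select a near-optimal policy in a stochastic bandit. We prove their bound in a few lines, by applying Markov's inequality to a product of paired differences. The proof quotes no concentration inequality, needs no gap between clusters, and improves the logarithmic factor. It treats rewards in $[0,R_*]$, the normalization that matches the original constants. We also cover unbounded subgaussian rewards, and show by counterexamples that for these $R_*$ cannot be the usual subgaussian parameter.
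\end{abstract}

{\bf Keywords:} stochastic bandit, best-policy selection, importance sampling, paired comparison.

\section{Introduction}
Importance sampling (IS) lets one dataset serve for the evaluation of many policies, as long as the importance weights stay moderate. To keep them so, \citet{W25} split $N$ target policies into $M$ clusters and sample from the KL-barycenter of each cluster. Their main result, Theorem~5.4, bounds the regret of the policy with the largest estimate. Its proof has two stages. The first uses a gap assumption to show that the right cluster is selected. The second conditions on that event and bounds the regret within the cluster. Each stage decomposes the error and applies Hoeffding's inequality to the pieces. This leads to the following question:
\begin{center}
\emph{Q1: Can the clustered regret bound be proved in a single step,\\ from first principles and with no loss in the constants?}
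\end{center}

We show that it can. Take one observation from every cluster and call the result a round. The rounds are iid, and in each round the weighted rewards of any two policies differ by a quantity in a fixed interval centered at zero. A bad policy is selected only if a sum of such differences is nonnegative. Since this threshold is the center of the interval, concavity of the logarithm and Markov's inequality already give the required exponent.

One hypothesis needs care. \citet{W25} call the rewards $R_*$-subgaussian without defining the term. They use it only through a tail inequality, \eqref{eq:tail} below, which is Hoeffding's inequality for rewards in $[0,R_*]$. We prove their theorem, with its printed constants, in each of three cases:
\begin{enumerate}
\item[(i)] the rewards lie in $[0,R_*]$ (Theorem~\ref{th:main});
\item[(ii)] the rewards are arbitrary subgaussian variables, and $R_*$ accounts for both their means and their noise (Proposition~\ref{prop:subg});
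\item[(iii)] nothing is assumed except the tail inequality itself (Proposition~\ref{prop:tail}).
\end{enumerate}
If $R_*$ is instead read as the usual subgaussian parameter, the statement is false (Proposition~\ref{prop:lower}).

\paragraph{Outline.}
Section~\ref{sec:setup} fixes the notation and recalls the statement to be proved. Section~\ref{sec:related} credits the ideas we use and compares proofs. Section~\ref{sec:main} contains the short proof, and Section~\ref{sec:subg} treats unbounded rewards.

\section{Formalization of the problem and pairing of the samples}\label{sec:setup}

\paragraph{Clustered best-policy selection.}
Let $\mathcal A$ be a finite set of actions. Playing $a$ returns a reward $R(a)$ with mean $Q(a)$, and a policy $\pi$, that is, a distribution on $\mathcal A$, has value $v(\pi)=\sum_a\pi(a)Q(a)$. The target set $\Pi_N=\{\pi_1,\dots,\pi_N\}$ is partitioned into clusters $K_1,\dots,K_M$ of sizes $N_1,\dots,N_M$. For $\pi\in K_j$ put
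\[
\pi_{\mathrm{KL}}^{(j)}:=\frac1{N_j}\sum_{\pi'\in K_j}\pi',\qquad
w_\pi(a):=\frac{\pi(a)}{\pi_{\mathrm{KL}}^{(j)}(a)},
\]
with $0/0:=0$, and let $\sig:=\max_{\pi\in\Pi_N}\max_a w_\pi(a)$. Each barycenter $\pi_{\mathrm{KL}}^{(j)}$ is played $m$ times, giving action--reward pairs $(A_t^{(j)},R_t^{(j)})_{t=1}^m$. The $n=mM$ pairs are independent. The IS estimator of $\pi\in K_j$ is
\[
\widehat v_n(\pi):=\frac1m\sum_{t=1}^m X_t(\pi),\qquad
X_t(\pi):=w_\pi(A_t^{(j)})\,R_t^{(j)}.
\]
Let $\widehat\pi_n$ maximize $\widehat v_n$ and let $\pi_*$ maximize $v$ over $\Pi_N$, with arbitrary tie-breaking. The regret is $\Reg:=v(\pi_*)-v(\widehat\pi_n)$.

\paragraph{The statement to be proved.}
Theorem~5.4 of \citet{W25} assumes that $\pi_*\in K_1$ and that, for some $\Delta>0$, all policies outside $K_1$ have value less than $v(\pi_*)-\Delta$. It asserts that, for $\varepsilon\in(0,\Delta]$ and $\delta\in(0,1)$,
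\begin{equation}\label{eq:target}
n\ge\frac{2MR_*^2\sig^2\log(C/\delta)}{\varepsilon^2}
\quad\Longrightarrow\quad
\PP(\Reg<\varepsilon)\ge1-\delta,
\end{equation}
where $C:=2+N+M+(M-1)(N_1+1)$. We will use only that $C\ge N$.

\paragraph{Paired differences.}
Call $\pi\in\Pi_N$ \emph{bad} if $v(\pi)\le v(\pi_*)-\varepsilon$. There are at most $N-1$ bad policies, and $\Reg\ge\varepsilon$ means that one of them is selected. For a bad $\pi$ define
\[
D_t:=\frac{X_t(\pi)-X_t(\pi_*)}{R_*\sig},\qquad g:=\frac{\varepsilon}{R_*\sig}.
\]
The variable $D_t$ depends only on the observations with index $t$. Moreover, every $\pi'\in K_j$ satisfies $\E X_t(\pi')=\sum_a\pi_{\mathrm{KL}}^{(j)}(a)w_{\pi'}(a)Q(a)=v(\pi')$. Thus, whether or not $\pi$ and $\pi_*$ share a cluster,
\begin{equation}\label{eq:pair}
D_1,\dots,D_m\text{ are iid},\qquad \E D_t\le-g,\qquad
\{\widehat\pi_n=\pi\}\subset\Big\{\sum_{t=1}^mD_t\ge0\Big\}.
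\end{equation}

\section{Related Work}\label{sec:related}

\paragraph{Evaluation of multiple policies.}
The only earlier proof of \eqref{eq:target} that we know is in Appendices C.1 and C.2 of \citet{W25}. Shared sampling designs are also analyzed by \citet{CPP24} for tabular MDPs and by \citet{DCP26} for linear bandits, with different algorithms. Differences of IS estimators are used for variance reduction by \citet{JU24}.

\paragraph{Uniform exploration.}
There are two classical ways to analyze the empirically best arm. One splits $\varepsilon$ in half and bounds an upper and a lower tail, as in \citet{EMM06} and in the unclustered Proposition~4.2 of \citet{W25}. We use it for Proposition~\ref{prop:tail}. The other compares each arm directly with the best one, as in \citet[Proposition~1]{BMS11}, where the two samples are independent. That proof is the closest to ours, and \eqref{eq:pair} adapts it to estimators that may share data. Both routes leave the probabilistic work to Hoeffding's inequality, hence to a bound on moment generating functions followed by an optimization. The proof in Section~\ref{sec:main} needs neither step.

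\paragraph{Products in place of exponentials.}
The estimate \eqref{eq:markov} that we derive for a single sum is a special case of \citet[Theorem~1]{H63}, and we claim no novelty for it. An equivalent chord computation produces the factor $\sqrt{1-g^2}$ in the analysis of boosting by \citet{SS99}. Products of linear factors are the basic tool of the betting approach to concentration \citep{WR24}, which \citet{KMR21} apply to off-policy evaluation. Our contribution is to observe that, after pairing, this elementary case yields the whole clustered theorem.

\section{Best policy selection using paired differences}\label{sec:main}

The following theorem holds for every partition and every accuracy, with no gap assumption.

\begin{theorem}\label{th:main}
Suppose that the rewards lie in $[0,R_*]$. Then, for all $\varepsilon>0$,
\begin{equation}\label{eq:main}
\PP(\Reg\ge\varepsilon)\le(N-1)\exp\Big(-\frac{n\varepsilon^2}{2MR_*^2\sig^2}\Big).
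\end{equation}
In particular, \eqref{eq:target} holds, even with $N$ in place of $C$.
\end{theorem}

\begin{proof}
Fix a bad $\pi$ and recall \eqref{eq:pair}. Both $X_t(\pi)$ and $X_t(\pi_*)$ lie in $[0,R_*\sig]$, so $|D_t|\le1$. We may assume $g<1$, since otherwise $D_t=-1$ almost surely and $\PP(\widehat\pi_n=\pi)=0$. The concave function $x\mapsto\log(1+gx)$ lies above its chord on $[-1,1]$:
\[
\log(1+gx)\ge\frac12\log(1-g^2)+\frac x2\log\frac{1+g}{1-g}.
\]
Hence the positive variable $W:=\prod_{t=1}^m(1+gD_t)$ is at least $(1-g^2)^{m/2}$ whenever $\sum_tD_t\ge0$. By independence, $\E W=(1+g\,\E D_1)^m\le(1-g^2)^m$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP(\widehat\pi_n=\pi)\le\PP\Big(\sum_{t=1}^mD_t\ge0\Big)
\le\frac{\E W}{(1-g^2)^{m/2}}\le(1-g^2)^{m/2}\le e^{-mg^2/2}.
\end{equation}
Summing over the bad policies and inserting $m=n/M$ proves \eqref{eq:main}.
\end{proof}

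\begin{remark}
The cluster identification result of \citet[Proposition~5.2]{W25}, which is the first stage of their proof, now becomes a consequence. Under their gap assumption, $\widehat\pi_n\notin K_1$ implies $\Reg>\Delta$. So the right-hand side of \eqref{eq:main} also bounds $\PP(\widehat\pi_n\notin K_1)$ for every $\varepsilon\le\Delta$.
\end{remark}

\section{Best policy selection with subgaussian rewards}\label{sec:subg}

This section is not needed for Theorem~\ref{th:main}. It shows that the result extends to unbounded rewards, and explains why the meaning of $R_*$ matters.

\subsection{Regret upper bounds}
We say that $R(a)$ is \emph{$s$-subgaussian about its mean} if $\E e^{\lambda(R(a)-Q(a))}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$. The pairing \eqref{eq:pair} still applies, and only the derivation of \eqref{eq:markov} changes. The proof is in Appendix~\ref{app:subg}.

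\begin{proposition}\label{prop:subg}
Suppose that each $R(a)$ is $s$-subgaussian about its mean, and that an interval $I$ of length $B$ contains $0$ and all the means $Q(a)$. Then \eqref{eq:main}, and hence \eqref{eq:target}, holds for all $\varepsilon>0$ and every $R_*>0$ with $R_*^2\ge B^2+2s^2$.
\end{proposition}

Since $\mathcal A$ is finite, this covers every bandit with subgaussian rewards. Alternatively, one may define $R_*$ by the one property that \citet{W25} draw from their hypothesis:
\begin{equation}\label{eq:tail}
\PP\big(\pm(\widehat v_n(\pi)-v(\pi))\ge x\big)\le\exp\Big(-\frac{2mx^2}{R_*^2\sig^2}\Big)
\quad\text{for each sign, all }\pi\in\Pi_N\text{ and all }x>0.
\end{equation}
Concentration is then granted, and the classical halving argument applies to all clusters at once.

\begin{proposition}\label{prop:tail}
If \eqref{eq:tail} holds, then \eqref{eq:target} holds for all $\varepsilon>0$, even with $N$ in place of $C$.
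\end{proposition}

\begin{proof}
With $h:=\widehat v_n-v$ we have $\Reg\le h(\widehat\pi_n)-h(\pi_*)$. So $\Reg\ge\varepsilon$ forces $h(\pi_*)\le-\varepsilon/2$ or $h(\pi)\ge\varepsilon/2$ for some $\pi\ne\pi_*$. Each of these $N$ events has probability at most $e^{-mg^2/2}$.
\end{proof}

\subsection{Lower bounds}
The usual definitions of a subgaussian parameter do not suffice for \eqref{eq:target}. The two examples below are constructed in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
The implication \eqref{eq:target} can fail, for strictly positive policies satisfying the gap assumption and for $\varepsilon=\Delta$, under either of the following hypotheses.
\begin{enumerate}
\item[(a)] Each $R(a)$ is $R_*$-subgaussian about its mean. In this case it fails with any constant in place of the leading factor $2$.
\item[(b)] Each $R(a)$ satisfies $\E\exp(R(a)^2/R_*^2)\le2$, and therefore $\PP(|R(a)|\ge x)\le2e^{-x^2/R_*^2}$ for $x>0$.
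\end{enumerate}
\end{proposition}

The failure in (a) occurs because an IS estimator fluctuates through its weights even when the rewards are deterministic. Some dependence on the means, as in Proposition~\ref{prop:subg}, is therefore unavoidable.

\section{Conclusion}
Question Q1 has a positive answer. The regret bound for CKL-PE follows from a paired comparison, a chord of the logarithm and Markov's inequality. There is no need to identify the best cluster or to condition on its selection. The barycenters enter only through unbiasedness and the bound $\sig$ on the weights. The same proof therefore applies to any behavior policies with these two properties, including the safe mixtures of \citet{W25}.

\appendix
\section{Proofs of Section~\ref{sec:subg}}

\subsection{Proof of Proposition~\ref{prop:subg}}\label{app:subg}
We use Hoeffding's lemma \citep{H63}: if $|Y|\le b$, then $\E e^{\lambda Y}\le\exp(\lambda\E Y+\lambda^2b^2/2)$ for all $\lambda\in\mathbb R$.

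\begin{proof}
Fix a bad $\pi$. Let $A$ and $A'$ be the first actions drawn in the clusters of $\pi$ and $\pi_*$, and set
\[
Y:=\E[D_1\mid A,A']=\frac{w_\pi(A)Q(A)-w_{\pi_*}(A')Q(A')}{R_*\sig}.
\]
Since $0\in I$, both terms of the numerator lie in $\sig I$, so $|Y|\le B/R_*$. Given $(A,A')$, the remainder $D_1-Y$ is a linear combination of independent centered rewards with coefficients of modulus at most $1/R_*$. It has one term if the two clusters coincide, and two terms otherwise. In both cases $\E[e^{g(D_1-Y)}\mid A,A']\le e^{g^2s^2/R_*^2}$. As $\E Y\le-g$, Hoeffding's lemma yields
\[
\E e^{gD_1}\le\exp\Big(-g^2+\frac{g^2(B^2+2s^2)}{2R_*^2}\Big)\le e^{-g^2/2}.
\]
By \eqref{eq:pair} and Markov's inequality, $\PP(\widehat\pi_n=\pi)\le\E e^{g\sum_tD_t}\le e^{-mg^2/2}$. Summing over the bad policies gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
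\begin{proof}
Both examples have two actions, two policies and deterministic rewards.

(a) Fix $R_*>0$ and put $\pi_1=(\frac34,\frac14)$ and $\pi_2=(\frac14,\frac34)$ in a single cluster. The barycenter is uniform, $\sig=\frac32$, and the gap assumption is vacuous. For odd $n$, let the rewards be $n+2$ and $n$. They are $R_*$-subgaussian about their means, and $v(\pi_1)-v(\pi_2)=1$. If the first action is drawn $k$ times, then
\[
n\big(\widehat v_n(\pi_1)-\widehat v_n(\pi_2)\big)=k(n+2)-(n-k)n=2k(n+1)-n^2.
\]
This is negative when $k\le(n-1)/2$, an event of probability $\frac12$. Hence $\PP(\Reg\ge1)\ge\frac12$. Taking $\varepsilon=\Delta=1$, $\delta=\frac14$ and $n$ large contradicts \eqref{eq:target}, whatever the leading constant.

(b) Let the rewards be $1$ and $-1$, and let $R_*^2=\frac32$. The hypothesis holds because $e^{2/3}<2$. The standard normal distribution function satisfies $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$, so we can fix $x>0$ with
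\[
\delta:=8e^{-0.54x^2}<\Phi(-x).
\]
For even $n>x^2$ put $\gamma:=x/\sqrt n$, and place $\pi_1=(\frac{1+\gamma}2,\frac{1-\gamma}2)$ and $\pi_2=(\frac{1-\gamma}2,\frac{1+\gamma}2)$ in separate clusters. Then $M=2$, $\sig=1$, $C=8$ and $v(\pi_1)-v(\pi_2)=2\gamma$. The gap assumption holds with $\varepsilon=\Delta=1.8\gamma$, and the sample size required in \eqref{eq:target} is
\[
\frac{6\cdot0.54\,x^2}{3.24\,\gamma^2}=n.
\]
However, $m(\widehat v_n(\pi_2)-\widehat v_n(\pi_1))$ is a sum of $n$ independent signs, each with mean $-x/\sqrt n$. By the central limit theorem for bounded triangular arrays, it is positive with probability tending to $\Phi(-x)>\delta$. Thus $\PP(\Reg\ge\varepsilon)>\delta$ for large even $n$.
\end{proof}

\end{document}
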